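# Turnpikes and Production Cycles in Optimal Control with a Random Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal trajectories of a discounted control problem with a random stopping time approach a steady state. The control is the velocity, the running cost is convex in it, and the stopping intensity is affine in it. For smooth data, all bounded optimal trajectories approach the optimal steady states, whatever the state cost, if and only if an explicit Pfaffian form is integrable. We then consider an unreliable machine making several products, with a failure rate affine in the production rates and a separable, convex, Lipschitz cost. At an optimal hedging point, the marginal costs, where they exist, must be proportional to the failure coefficients of the products. With piecewise linear costs, no hedging point is optimal if two products violate this proportion and their backlog costs exceed explicit thresholds. For two products, under a further bound on the failure coefficients, there is then an optimal production cycle, although there are no setup costs. In a two-product example with average cost, policies that return to a hedging point at full capacity lose an unbounded factor.

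**Key Words.** Random stopping time, turnpike property, hedging points, operation-dependent failures, periodic control.

## 1. Introduction

This paper concerns the long-run behavior of control systems that are stopped at a random time whose intensity depends on the control. Boukas, Haurie, and Michel (Ref. 1) obtained a minimum principle for these systems and used it to define extremal steady states. They did not determine when such a state is optimal, or when it attracts the optimal trajectories.

The question comes from manufacturing. There the stopping time is the next machine failure, and an optimal steady state is a *hedging point*: a vector of stocks that the machine builds up and then holds until it fails. For uncontrolled failure rates, this concept is due to Kimemia and Gershwin (Ref. 2), and its theory is developed in Refs. 3–5. Haurie and Van Delft (Ref. 6) identified hedging points with turnpikes of random stopping problems under convexity assumptions, and the algorithm of Ref. 7 relies on this property. For a single product, Hu, Vakili, and Yu (Ref. 8) showed that hedging point policies remain optimal when the failure rate is affine in the production rate. Nonlinear rates are treated in Refs. 9–10, again for a single product.

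We show that this theory breaks down for several products. A small loop around a steady state allows the risky work to be done when a failure would be least harmful. The gain is proportional to the area of the loop, while the cost of leaving the steady state is of higher order.

For the class of problems defined in Section 2, Theorem 3.1 gives the exact condition on smooth data under which no state cost can produce persistent oscillations. In a manufacturing system, the terminal cost is an unknown and possibly nonsmooth value function, so this condition cannot be checked directly. Theorem 5.1 eliminates the value function and gives a necessary condition on the original data. We deduce that hedging points disappear under arbitrarily weak wear, for smooth convex costs whose gradient at the classical hedging point is not parallel to the failure coefficients (Theorem 5.2). They also disappear on an explicit open set of models with piecewise linear costs (Theorem 6.1). Section 7 shows by example that the loss from using them can be arbitrarily large.

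Several ingredients have precedents. For a constant discount rate, the role of symmetry in the stability of steady states is known from Magill and Scheinkman (Ref. 11). Choosing a value function first and solving for the cost is the method of Boldrin and Montrucchio (Ref. 12). Our loop variation is a nonsmooth form of Goh's condition for singular controls (Ref. 13). Section 4 is an auxiliary result of the Poincaré–Bendixson type studied by Colonius and Sieveking (Ref. 14), and it uses Jordan curves in the manner of Artstein and Bright (Ref. 15). To our knowledge, the integrability criterion with a controlled intensity and the results of Sections 5–7 are new.

## 2. Optimal Steady States

Consider the system

$$dx(t)/dt=v(t)\in K,\qquad x(t)\in\mathbb R^p, \tag{1}$$

where $K$ is compact and convex and has $0$ in its interior. The stopping intensity and the running cost are

$$q(x,v)=\hat q(x)+\beta(x)\cdot v\ge0,\qquad L(x,v)=h(x)+\ell(x,v).$$

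A cost $\Phi(x)$ is paid at the stopping time, and the discount rate is $\rho>0$.

**Assumption A1.** The functions $h,\Phi$ are locally Lipschitz and grow at most linearly. The functions $\ell,\hat q,\beta$ are $C^\infty$, $\ell$ is convex in $v$, and $\ell,q$ are bounded on $\mathbb R^p\times K$.

As in Ref. 1, the value function is

$$V(x^0)=\min_{v(\cdot)}\int_0^\infty S(t)\,[L+q\Phi]\,dt,\qquad S(t)=\exp\Big[-\rho t-\int_0^tq\,ds\Big]. \tag{2}$$

A trajectory always means the path followed as long as stopping has not occurred.

Since $q$ is affine and $L$ is convex in $v$, the cost is lower semicontinuous under locally uniform convergence of trajectories. Hence the minimum is attained. The function $V$ grows at most linearly. It is locally Lipschitz, because nearby points can be joined in a time proportional to their distance. Consequently, locally uniform limits of optimal trajectories are optimal.

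Put $D=\Phi-V$ and

$$F(x,v)=L(x,v)+q(x,v)D(x)-\rho V(x)=g(x)+A(x)\cdot v+E(x,v), \tag{3}$$

where

$$g=L(x,0)+\hat qD-\rho V,\qquad A=\ell'_v(x,0)+D\beta.$$

The remainder satisfies $0\le E\le C|v|^2$, locally in $x$. By the dynamic programming principle (Ref. 16), every trajectory satisfies

$$(d/dt)V(x(t))+F(x(t),v(t))\ge0\quad\text{a.e.}, \tag{4}$$

with equality a.e. if and only if it is optimal. Wherever $V$ is differentiable,

$$\min_{v\in K}\,\{V'(x)\cdot v+F(x,v)\}=0. \tag{5}$$

Applying (4) to constant trajectories shows that $g\ge0$, and that the set of *optimal steady states* is

$$Z=\{z: g(z)=0\}.$$

If an optimal trajectory converges, its limit is in $Z$, since its time shifts converge to a constant trajectory.

**Lemma 2.1.** At every $z\in Z$, the function $V$ is differentiable and $V'(z)=-A(z)$.

**Proof.** Integrate (4) along the segment from $z$ to $z+\delta$ at a small speed $s$, and then along the reversed segment. Since $g$ is continuous and $g(z)=0$, we obtain, as $\delta\to0$,

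$$|V(z+\delta)-V(z)+A(z)\cdot\delta|\le(Cs+o(1))|\delta|.$$

The speed $s$ is arbitrarily small. □

**Remark 2.1.** If $h,\Phi$ are differentiable at $z\in Z$, then $g'(z)=0$. It follows that $z$ is an extremal steady state in the sense of Ref. 1, with adjoint variable $V'(z)$.

## 3. Turnpike Property and Integrability

Identify vector fields with 1-forms, and set

$$\alpha=\ell'_v(x,0)+\Phi\beta,\qquad \theta=dw+\alpha-w\beta.$$

The form $\theta$ is defined on the space of pairs $(x,w)$, where $w$ stands for the cost-to-go. Note that $A=\alpha-V\beta$. Modulo $\theta$, we have $d\theta=\Omega$, where

$$\Omega(x,w)=d\alpha-\beta\wedge\alpha-w\,d\beta.$$

**Theorem 3.1.** Let $\ell,q,\Phi$ satisfy Assumption A1, with $\Phi\in C^\infty$. The following are equivalent.

(i) The form $\theta$ is completely integrable, that is, $d\beta=0$ and $d\alpha=\beta\wedge\alpha$.

(ii) For every $h$ satisfying Assumption A1, all limit points of every bounded optimal trajectory belong to $Z$.

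If (i) fails, then for some such $h$ there is a compact set with nonempty interior which is disjoint from $Z$ and which no optimal trajectory leaves.

**Proof.** Assume (i). Then $\beta=db$ for some function $b$. Moreover, $e^{-b}\alpha$ is closed, so $e^{-b}\alpha=d\sigma$ for some function $\sigma$. Put $\Psi=e^{-b}V+\sigma$. Along an optimal trajectory, (3) and (4) give

$$d\Psi/dt=e^{-b}\,[dV/dt+A\cdot v]=-e^{-b}(g+E)\le-e^{-b}g.$$

If the trajectory is bounded, then $g(x(t))$ is integrable and uniformly continuous. It therefore tends to zero, which proves (ii).

Suppose now that (i) fails. Choose $(x_0,w_0)$ and orthonormal vectors $e_1,e_2$ with $\Omega(x_0,w_0)(e_1,e_2)\ne0$. Along the circle $\gamma(s)=x_0+r(e_1\cos s+e_2\sin s)$, solve

$$w'=(w\beta-\alpha)(\gamma)\cdot\gamma'+\kappa,\qquad w(0)=w_0, \tag{6}$$

where $\kappa$ is a constant. For $\kappa=0$, we have

$$w(s)-w_0=(w_0\beta-\alpha)(x_0)\cdot(\gamma(s)-\gamma(0))+O(r^2).$$

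Green's formula then gives

$$w(2\pi)-w_0=\oint(w_0\beta-\alpha)+\oint(w-w_0)\beta=-\pi r^2\,\Omega(x_0,w_0)(e_1,e_2)+O(r^3).$$

Fix $r$ so small that this is nonzero. Since $w(2\pi)$ is a strictly increasing affine function of $\kappa$, some $\kappa\ne0$ makes the solution of (6) periodic. We use this solution below.

For $x$ near the circle, let $\gamma(s(x))$ be the nearest point of the circle, and let $n(x)=x-\gamma(s(x))$. For large $N$, choose a smooth function $W$, constant outside a compact set, such that

$$W(x)=w(s(x))+N|n(x)|^2\qquad\text{for }|n(x)|\le2N^{-2/3}.$$

Define

$$h(x)=\rho W(x)-\min_{v\in K}\{\ell(x,v)+q(x,v)[\Phi(x)-W(x)]+W'(x)\cdot v\}. \tag{7}$$

This function satisfies Assumption A1. The set $M(x)$ of minimizers in (7) is nonempty, compact, convex, and upper semicontinuous in $x$. Thus $dx/dt\in M(x)$ has a solution from every point. By verification, $V=W$, and the optimal trajectories are exactly the solutions of this inclusion.

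On the shell $N^{-2/3}\le|n|\le2N^{-2/3}$, the expression minimized in (7) is $2Nn\cdot v+O(1)$, and $N|n|\ge N^{1/3}$. For large $N$, every $v\in M(x)$ therefore satisfies $n\cdot v<0$. Hence no optimal trajectory leaves the tube $\mathcal T=\{|n|\le N^{-2/3}\}$.

On $\mathcal T$, we have $n\cdot\gamma'(s(x))=0$ and $N|n|^2\le N^{-1/3}$. By (6),

$$(V'+A)(x)\cdot\gamma'(s(x))=\kappa+o(1),\qquad N\to\infty,$$

uniformly on $\mathcal T$. Lemma 2.1 shows that $\mathcal T\cap Z$ is empty for large $N$. □

**Remark 3.1.** Condition (i) always holds if $p=1$. If $\beta=0$, it says that $\ell'_v(x,0)$ is a gradient. If $\ell=0$ and $\beta$ is a nonzero constant, it says that $\Phi$ depends on $\beta\cdot x$ alone. A controlled intensity can thus destroy the turnpike property even when the running cost does not involve the control.

## 4. Periodic Solutions in the Plane

**Theorem 4.1.** Let $p=2$ and $\ell=0$, and let Assumption A1 hold. The limit set of a bounded optimal trajectory contains either a point of $Z$ or the orbit of a nonconstant periodic optimal trajectory.

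**Proof.** Suppose that the limit set $\Lambda$ of $x(\cdot)$ does not meet $Z$. Then $g$ is bounded away from zero near $\Lambda$. Let $\|v\|=\min\{\tau\ge0:v\in\tau K\}$. For a Lipschitz path $\gamma$, put

$$I(\gamma)=\int[g(\gamma)\|\gamma'\|+A(\gamma)\cdot\gamma']\,ds.$$

This integral is invariant under increasing reparametrization. When $\|\gamma'\|=1$, the path is admissible and $I=\int F\,dt$. By (4), every closed path has $I\ge0$, and a nonconstant closed path with $I=0$ yields a periodic optimal trajectory.

Choose $s_k\to\infty$ and $t_k\ge s_k+1$ such that $x(s_k)$ and $x(t_k)$ have the same limit. Then

$$I(x|_{[s_k,t_k]})\le\int_{s_k}^{t_k}F\,dt=V(x(s_k))-V(x(t_k))\to0.$$

The lengths of these arcs are bounded away from zero, since $\int F\,dt\to0$ while $\int g\,dt$ is bounded away from zero.

Close each arc by a segment, and approximate the result by a polygon in general position. The polygons can be chosen to approach $\Lambda$, with $I\to0$ and with lengths bounded away from zero. Cut each of them at its self-intersections into simple closed polygons. Both $I$ and length are additive, so one piece $\gamma_k$, of length $l_k$, satisfies $I(\gamma_k)/l_k\to0$.

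Since $g$ is bounded away from zero on $\gamma_k$, there is $c>0$ such that, for large $k$,

$$c\,l_k\le-\oint_{\gamma_k}A\cdot dx\le C\min\{1,l_k^2\}. \tag{8}$$

The second inequality is Green's formula: $A$ is locally Lipschitz, and $\gamma_k$ is simple and lies in a fixed disc. Thus $l_k$ stays between two positive constants, and $I(\gamma_k)\to0$.

Parametrized at constant speed, a subsequence converges uniformly to a closed Lipschitz path $\gamma\subset\Lambda$. The integrals of $A$ converge, so $\gamma$ is nonconstant by (8). The other term of $I$ is lower semicontinuous, so $I(\gamma)=0$. □

## 5. A Manufacturing System with Operation-Dependent Failures

A machine makes $p\ge2$ products, measured in units of machine time. The vector $x$ is the surplus, with negative components representing backlogs. The demand rates satisfy $d_i>0$ and $\sum d_i<1$. While the machine is up,

$$dx/dt=u-d,\qquad u\in U=\Big\{u\ge0:\ \sum u_i\le1\Big\},$$

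and it fails with intensity

$$q(u)=q_0+a\cdot u,\qquad q_0\ge0,\quad a\in\mathbb R^p_+.$$

While it is down, $dx/dt=-d$, and it is repaired at rate $\mu>0$. The cost is $\mathbb E\int_0^\infty e^{-\rho t}h(x(t))\,dt$.

**Assumption A2.** The cost is $h(x)=\sum h_i(x_i)$, where each $h_i$ is convex and Lipschitz.

Let $V$ and $\Phi$ be the optimal costs when the machine is initially up and down, respectively. Conditioning on the first jump (Ref. 17) shows that $V$ is the value function (2), with

$$K=U-d,\qquad \ell=0,\qquad \beta=a,\qquad \hat q=q_0+a\cdot d,$$

and that

$$\Phi(x)=\int_0^\infty e^{-(\rho+\mu)t}\,[h+\mu V](x-td)\,dt. \tag{9}$$

In particular, $g=h+\hat qD-\rho V$ and $A=Da$. The optimal hedging points are the points of $Z$.

The intensities do not depend on $x$, so the same control process can be used from different initial states. If $X$ is an optimal surplus process from $x$, then

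$$V(x+\delta)-V(x)\le\mathbb E\int_0^\infty e^{-\rho t}[h(X_t+\delta)-h(X_t)]\,dt. \tag{10}$$

Hence $V$ and $\Phi$ are Lipschitz. We write $e_i$ for the coordinate vectors, and

$$\chi=\mu/(\rho+\mu)<1,\qquad \omega=\rho+\mu+q_0,\qquad \bar c=\max_i\,\sup\,(-h_i')^+.$$

**Lemma 5.1.** We have $0\le D\le\bar c/(\rho\omega)$.

**Proof.** By (9), the derivative of $\Phi$ along $d$ satisfies

$$\partial_d\Phi=h-\rho\Phi-\mu D. \tag{11}$$

Combining this with (5) gives, a.e.,

$$\omega D+\partial_dD=m,\qquad m=\max_{u\in U}\{-u\cdot(V'+Da)\}\ge0.$$

Therefore $D(x)=\int_0^\infty e^{-\omega t}m(x-td)\,dt$ for a.e. $x$, and $D\ge0$. Since $-\partial_iV\le\bar c/\rho$ by (10), it follows that $m\le\bar c/\rho$. This gives the upper bound. □

A convex kink of $\Phi$ could make the cost of a loop comparable with its gain. The next lemma excludes such kinks, even when $h$ has them. For a Lipschitz function $f$, put

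$$\Delta f(x;e)=\limsup_{\varepsilon\downarrow0}\,[f(x+\varepsilon e)+f(x-\varepsilon e)-2f(x)]/\varepsilon.$$

**Lemma 5.2.** For all $x$ and $e$, we have $\Delta\Phi(x;e)\le0$.

**Proof.** Let $M_f$ be the supremum of $\Delta f(x;e)$ over all $x$ and all $e$ with $|e|_1\le1$. It is finite and nonnegative. Let $\mathcal N_i$ be the countable set where $h_i$ is not differentiable. Then

$$\Delta h(x;e)\le C\sum_{i:\,x_i\in\mathcal N_i}|e^{(i)}|,$$

where $e^{(i)}$ is the $i$th component of $e$. Since $d_i>0$, we have $\Delta h(x-td;e)=0$ for a.e. $t$. Equation (9) and Fatou's lemma give $M_\Phi\le\chi M_V$. It remains to prove that $M_V\le M_\Phi$.

Fix $x$ and $e$ with $|e|_1\le1$, and let $u(\cdot),x(\cdot)$ be optimal for (2) from $x$. Put $\mathcal I(t)=\{i:u_i(t)=d_i\}$. A Lipschitz function has zero derivative a.e. on each level set. Hence, for a.e. $t$,

$$x_i(t)\in\mathcal N_i\quad\text{implies}\quad i\in\mathcal I(t).$$

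Define a matrix $B(t)$ as follows. For $i\notin\mathcal I(t)$, let $B(t)e_i=0$. For $i\in\mathcal I(t)$, let

$$B(t)e_i=\begin{cases}e_j-e_i,&\text{if }j\text{ is the least index with }u_j(t)>d_j,\\-e_i,&\text{if }u(t)\le d.\end{cases}$$

For $N>0$, solve

$$\xi'=NB\xi,\quad\xi(0)=e;\qquad\quad\eta'=NB\eta,\quad\eta_i(0)=|e^{(i)}|.$$

The off-diagonal entries of $B$ are nonnegative and its column sums are nonpositive. Thus $|\xi_i|\le\eta_i$ and $\sum\eta_i\le1$.

For small $\varepsilon$, both controls $u\pm\varepsilon\xi'$ are admissible. Indeed, $\xi'$ is bounded, it changes only components with $u_i\ge d_i>0$, and it preserves $\sum u_i$ except when $u\le d$. These controls generate the trajectories $x(t)\pm\varepsilon\xi(t)$. The corresponding intensities are $q(u)\pm\varepsilon a\cdot\xi'$, and the corresponding weights in (2) are $S(t)\exp[\mp\varepsilon a\cdot(\xi(t)-e)]$.

Add the two costs and subtract $2V(x)$. The first-order changes of the intensities and weights cancel up to $O(\varepsilon^2)$, because $h$ and $\Phi$ are Lipschitz. Fatou's lemma and $\int_0^\infty Sq\,dt\le1$ give

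$$\Delta V(x;e)\le\int_0^\infty S\,[\Delta h(x(t);\xi(t))+q\,\Delta\Phi(x(t);\xi(t))]\,dt
\le M_\Phi+C\int_0^\infty e^{-\rho t}\sum_{i\in\mathcal I(t)}\eta_i(t)\,dt. \tag{12}$$

Let $N\to\infty$ along a sequence for which $\eta$ converges weak-* in $L^\infty$ to some $\bar\eta$. Since $B\eta=\eta'/N$ tends to zero in distributions, $B\bar\eta=0$ a.e. For $i\in\mathcal I(t)$, we have $(B\bar\eta)_i=-\bar\eta_i$. The last integral in (12) therefore tends to zero. Hence $M_V\le M_\Phi\le\chi M_V$, and both vanish. □

**Theorem 5.1.** Let Assumption A2 hold, and let $z$ be an optimal hedging point. If $h_i$ and $h_j$ are differentiable at $z_i$ and $z_j$, respectively, then

$$a_i\,h_j'(z_j)=a_j\,h_i'(z_i). \tag{13}$$

**Proof.** We may assume $i\ne j$ and $a\ne0$, so that $\hat q>0$. Let $P$ be the plane spanned by $e_i,e_j$, and write

$$g=h+\hat q\Phi-(\rho+\hat q)V.$$

By Lemmas 2.1 and 5.2, $\Delta g(z;e)\le0$ for $e\in P$. Since $g\ge0=g(z)$ and $g$ is Lipschitz, it follows that

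$$g(z+\delta)=o(|\delta|),\qquad\delta\in P. \tag{14}$$

Hence $\hat qD=g-h+\rho V$ is differentiable at $z$ along $P$. Using Lemma 2.1 again,

$$\hat q\,\partial_kD(z)=-h_k'(z_k)-\rho D(z)a_k,\qquad k=i,j. \tag{15}$$

Traverse the circle of radius $\varepsilon$ about $z$ in $z+P$ at a fixed admissible speed, in either direction. This takes time $O(\varepsilon)$. By (4) and (14),

$$0\le\int g\,dt+\oint D\,a\cdot dx=\pm\pi\varepsilon^2\,[a_j\partial_iD(z)-a_i\partial_jD(z)]+o(\varepsilon^2).$$

Both signs occur, so the bracket vanishes. Substituting (15) gives (13). □

The next result shows that the classical hedging point is in general unstable under perturbation of the failure rate. A subscript $\varepsilon$ refers to the intensity $q_0+\varepsilon a\cdot u$.

**Theorem 5.2.** In addition to Assumption A2, let $h$ be $C^1$ and coercive, and let $q_0>0$ and $a\ne0$. Suppose that $h'(z)$ is not a multiple of $a$ at any minimizer $z$ of $V_0$. Then, for all small $\varepsilon>0$, there is no optimal hedging point and all optimal trajectories are bounded. If $p=2$, the limit set of each of them contains a nonconstant periodic optimal trajectory.

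**Proof.** Velocities are bounded, so $V_\varepsilon-h/\rho$ is bounded. Put $w=V_\varepsilon-V_0$ and $\delta=\sup|w|$. By (9), $|\Phi_\varepsilon-\Phi_0|\le\chi\delta$. Lemma 5.1 then gives

$$|F_\varepsilon-F_0+(\rho+q_0)w|\le q_0\chi\delta+C\varepsilon.$$

By (4), $dw/dt\ge F_0-F_\varepsilon$ along a trajectory optimal for $V_0$. The reverse inequality holds along a trajectory optimal for $V_\varepsilon$. Integrating with the weight $e^{-(\rho+q_0)t}$ gives $\delta\le\chi\delta+C\varepsilon/\rho$. Thus $V_\varepsilon\to V_0$ and $g_\varepsilon\to g_0$ uniformly.

For $\varepsilon=0$, the jumps are uncontrolled and the dynamics is linear, so $V_0$ is convex. It is also coercive. By (5), $g_0\ge r|V_0'|$ a.e., for some $r>0$. Hence $g_0$ is bounded away from zero outside a compact set. By Lemma 2.1, $g_0$ vanishes only at minimizers of $V_0$. Therefore $Z_\varepsilon$ lies in any given neighborhood of these minimizers for small $\varepsilon$, and Theorem 5.1 forces it to be empty.

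Finally, along an optimal trajectory,

$$dV_\varepsilon/dt=-g_\varepsilon-\varepsilon D_\varepsilon\,a\cdot v.$$

For small $\varepsilon$, this is negative outside a compact set. Since $V_\varepsilon$ is coercive, the trajectory is bounded, and Theorem 4.1 applies when $p=2$. □

## 6. Linear Holding and Backlog Costs

We now take the usual cost

$$h_i(x_i)=c_i^+\max\{x_i,0\}+c_i^-\max\{-x_i,0\},\qquad c_i^\pm>0. \tag{16}$$

By Theorem 5.1, two products can both carry positive stock at an optimal hedging point only if $a_ic_j^+=a_jc_i^+$. We show that large backlog costs force them to carry positive stock. For $a\ne0$, define

$$\Gamma_i=\frac{\rho+\mu}{\hat q}\Big[c_i^++\frac{(\rho+\hat q)\,a_i\,(c^+\!\cdot d)}{\mu\hat q}\Big].$$

These thresholds do not depend on $c^-$, and they remain bounded as $\rho\to0$.

**Theorem 6.1.** Let the cost be (16). Suppose that two products $i,j$ satisfy

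$$a_ic_j^+\ne a_jc_i^+,\qquad c_i^->\Gamma_i,\qquad c_j^->\Gamma_j. \tag{17}$$

(i) There is no optimal hedging point, and no optimal trajectory converges.

(ii) If, in addition, $a_k\bar c<\omega c_k^-$ for all $k$, then every optimal trajectory is bounded. If also $p=2$, its limit set contains a nonconstant periodic optimal trajectory.

**Proof.** *Step 1: Reducing a backlog does not increase $V$.* Fix an index $k$. Call $(x,y)$ an ordered pair if $y=x+\varepsilon e_k$, with $0\le\varepsilon\le1$ and $y_k\le0$. Let $M\ge0$ be the supremum of $V(y)-V(x)$ over ordered pairs. By (9), $\Phi(y)-\Phi(x)\le\chi M$ for these pairs.

Let $u(\cdot),x(\cdot)$ be optimal from $x$. From $y$, use the control $\tilde u=u-u_ke_k$ until the two trajectories meet, and $\tilde u=u$ afterwards. The pair remains ordered until they meet. Put $w(t)=V(y(t))-V(x(t))$. We have $h(y(t))\le h(x(t))$, $q(\tilde u)\le q(u)$, and $D\ge0$. Thus (4) gives

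$$w'\ge\rho w+q(\tilde u)[D(x(t))-D(y(t))]\ge[\rho+q(\tilde u)]w-q(\tilde u)\chi M.$$

Since $w$ is bounded, integration yields $w(0)\le\chi M$. Hence $M=0$.

*Step 2: A bound on $D$ at a hedging point.* Let $z\in Z$. From $g(z)=0$, Eq. (11), and Lemma 2.1,

$$\partial_d\Phi(z)=-(\rho+\mu+\hat q)D(z),\qquad\partial_dV(z)=-(a\cdot d)D(z).$$

The right derivative of $g$ at $z$ along $d$ is nonnegative. Since $a\cdot d\le\hat q$, this gives

$$0\le c^+\!\cdot d-\hat q(\rho+\mu+\hat q)D(z)+(\rho+\hat q)(a\cdot d)D(z)\le c^+\!\cdot d-\mu\hat qD(z). \tag{18}$$

*Step 3: Proof of* (i). Suppose that $z\in Z$ and $z_k\le0$. By (9) and Step 1,

$$\Phi(z+\varepsilon e_k)-\Phi(z)\le-\varepsilon c_k^-/(\rho+\mu)+O(\varepsilon^2).$$

Since $g(z+\varepsilon e_k)\ge g(z)$, Lemma 2.1 gives

$$0\le c_k^+-\hat qc_k^-/(\rho+\mu)+(\rho+\hat q)a_kD(z).$$

Together with (18), this implies $c_k^-\le\Gamma_k$. Under (17), every $z\in Z$ therefore has $z_i>0$ and $z_j>0$, which contradicts Theorem 5.1. Thus $Z$ is empty, and no optimal trajectory can converge.

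*Step 4: Proof of* (ii). Fix a small $\eta>0$. By (10) and the boundedness of velocities, there is $R$ with the following property. For each $k$, the difference quotients of $V$ in $x_k$ are at least $c_k^+/\rho-\eta$ on $\{x_k>R\}$, and at most $-c_k^-/\rho+\eta$ on $\{x_k<-R\}$.

Let $u(\cdot),x(\cdot)$ be optimal. Compare the equality in (4) at time $t$ with the inequality for a constant control $u(t)+\zeta\in U$. For a.e. $t$ and every such $\zeta$, we get

$$\liminf_{s\downarrow0}\frac{V(x(t+s)+s\zeta)-V(x(t+s))}{s}+D(x(t))\,a\cdot\zeta\ge0.$$

If $x_k(t)>R$, the choice $\zeta=-u_k(t)e_k$ gives $u_k(t)=0$. Hence every coordinate is bounded above.

If $x_k(t)<-R$, the choice $\zeta=(1-\sum_lu_l(t))e_k$ gives $\sum_lu_l(t)=1$. Indeed, by Lemma 5.1, for small $\eta$,

$$-c_k^-/\rho+\eta+a_kD\le-c_k^-/\rho+\eta+a_k\bar c/(\rho\omega)<0.$$

Hence $\sum_lx_l$ increases whenever it is less than $-pR$. The trajectory is therefore bounded, and Theorem 4.1 applies when $p=2$. □

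**Remark 6.1.** The failure coefficients need not differ. Take

$$\rho=0.01,\quad\mu=1,\quad q_0=0,\quad a=(0.2,\,0.2),\quad d=(0.25,\,0.25),\quad c^+=(1,2),\quad c^-=(25,25).$$

This machine fails at the same rate whichever product it is making. Here $\Gamma_1<12$ and $\Gamma_2<22$, so all the hypotheses of Theorem 6.1 hold. There is no optimal hedging point, and there is an optimal production cycle.

## 7. The Cost of Holding a Steady State

We conclude with an example under the average cost criterion

$$\limsup_{T\to\infty}\,T^{-1}\,\mathbb E\int_0^Th(x(t))\,dt.$$

For $0<\varepsilon\le1/8$, take

$$\mu=1,\quad q_0=0,\quad a=(1,0),\quad d=(\varepsilon,1/2),\quad h(x)=\varepsilon|x_1|+x_2^++x_2^-/\varepsilon,$$

where $x_2^\pm=\max\{\pm x_2,0\}$. The system starts at $x=0$ with the machine up.

A nonanticipative policy is *of hedging type* if, whenever the machine is up, either $u=d$ or $u_1+u_2=1$. This class contains every policy that holds a hedging point and returns to it at full capacity, whatever its priority rule.

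**Theorem 7.1.** In this example, every policy of hedging type has average cost at least $1/8$. There is a policy, periodic in the absence of failures, whose average cost is at most $C\varepsilon\log^2(1/\varepsilon)$, with $C$ independent of $\varepsilon$.

**Proof.** *Lower bound.* Let $r(T)$ be the expected time in $[0,T]$ during which the machine is up and $u=d$. At such times, holding cost accrues at rate $x_2^+$, and failures occur at rate $\varepsilon$. Each such failure causes an expected backlog cost of at least

$$\varepsilon^{-1}\int_0^\tau e^{-t}(t/2-x_2)^+\,dt$$

during the first $\tau$ time units of its repair. Since $x_2^++(t/2-x_2)^+\ge t/2$,

$$\mathbb E\int_0^{T+\tau}h\,dt\ge r(T)\int_0^\tau e^{-t}(t/2)\,dt.$$

Letting $T\to\infty$ and then $\tau\to\infty$, we find that the average cost is at least $\frac12\limsup r(T)/T$.

If the average cost is finite, then $\mathbb E|x(T)|=o(T)$ along a sequence $T\to\infty$. Along this sequence, expected production equals demand up to $o(T)$. The expected time at full capacity is then at most $(1/2+\varepsilon)T+o(T)$. The expected number of failures equals the expected production of product 1, so the expected downtime is at most $\varepsilon T+o(T)$. For a policy of hedging type,

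$$r(T)\ge(1/2-2\varepsilon)T-o(T)\ge T/4-o(T).$$

This gives the bound $1/8$.

*Upper bound.* Put $s=\frac12\log(1/\varepsilon)$, so that $2\varepsilon s<1$. Repeat the following cycle.

(a) Use $u=(0,1)$ until $x_2=s$.

(b) Use $u=(1/2,1/2)$ until $x_1=1$. After each repair, first restore $x_2=s$ with $u=(0,1)$.

(c) Use $u=0$ until $x_2=0$.

(d) Use $u=(0,1/2)$ until $x_1=0$.

Failures occur only in phase (b). Phases (a) and (c) last $2s$ each, and phases (c) and (d) together last $1/\varepsilon$.

In phase (b), let $y$ be the cumulative production of product 1. The failures form a unit Poisson process in $y$. Let $\Sigma(y)$ be the sum of their repair times. Restoring $x_2$ takes as long as the repair, so the elapsed time is $2y+2\Sigma(y)$. Hence

$$x_1=-2\varepsilon s+y-2\varepsilon[y+\Sigma(y)]\ge-1+[3y-\Sigma(y)]/4.$$

Let $Y$ be the first $y$ with $3y-\Sigma(y)\ge8$. Its law does not depend on $\varepsilon$, and it has an exponential tail by Chernoff's bound. Phase (b) lasts at most $8Y$ and contains, on average, at most $\mathbb EY$ failures.

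The holding cost of product 2 over a cycle is at most $s(4s+8Y)$. A repair of duration $R$ causes a backlog cost $2\varepsilon^{-1}[(R/2-s)^+]^2$ for product 2, whose expectation is $\varepsilon^{-1}e^{-2s}=1$. With $\tau=2s+8Y$, the cost of product 1 over a cycle is at most $\varepsilon\tau(1+\varepsilon\tau)+1$.

The expected cost of a cycle is thus $O(s^2)$, and its length is at least $1/\varepsilon$. The renewal reward theorem gives an average cost $O(\varepsilon s^2)$. □

The example has a simple interpretation. A policy of hedging type is exposed to failures during a fixed fraction of the time, and must either hold stock or accept backlogs throughout. The cyclic policy concentrates the risky work in short campaigns and holds a safety stock only during them.
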